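# The Sample Complexity of Non-Linear Invariant Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosenfeld, Ravikumar and Risteski (2021) showed that when observations are a non-linear function of latent features, Invariant Risk Minimization has near-optimal solutions that fail away from the training data. They asked what the right formulation would be. We determine what any algorithm can achieve in this regime from finitely many samples. For arbitrary latent training and test densities, and an unknown injective mixing function from a worst-case class of log-size $M$, the minimax excess risk with $N$ samples is the value of one matching problem at scale $N/M$, up to a logarithmic factor in that scale. It is attained by classifying the (environment, label) pair with cross-entropy and post-processing the output. In the Gaussian model of Rosenfeld et al. we obtain the minimax risk in closed form. A learner can use only the class-conditional distributions whose means lie within about $\sqrt{2\log N}$ of the test point, and it can recover the invariant predictor exactly when the affine hulls of the positive and negative ones meet. Thus the linear-case requirement of more environments than environmental dimensions must hold *at each test point separately*. This threshold persists for smooth bi-Lipschitz mixing, and a single predictor attains it without knowing the latent parameters or the test environment.

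## 1 Introduction

A classifier trained by Empirical Risk Minimization (ERM) uses every feature that predicts the label, including features whose relation to the label may later change. Invariant prediction (Peters et al., 2016; Arjovsky et al., 2019) compares several training environments in order to discard such features. For data such as images, the features are latent and the observation is an unknown non-linear function of them.

Rosenfeld et al. (2021) analyzed Invariant Risk Minimization (IRM) in a Gaussian model with $d$ environmental features. For linear mixing they found a threshold: more than $d$ environments are needed. For non-linear mixing they constructed a predictor that nearly solves the penalized objective, yet behaves like ERM once the test mean is at distance of order $\sqrt d$ from the training means. They concluded that counting environments is the wrong intuition in this regime, and that what matters is whether the training data cover the test data.

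Their construction concerns one family of objectives, so it leaves open whether another method could do better. Later work proves that latent features are identifiable under non-linear mixing from a modest number of environments. Those theorems assume exact knowledge of the training distributions, including regions where no sample will ever fall. They do not say which test environments can be handled with the data one has.

In this work we answer that question for all algorithms. We first characterize the minimax risk for arbitrary latent densities. We then compute it in the Gaussian model, where counting and coverage combine into one condition: a test point must be covered by both labels and by more than $d$ environments at once. When this fails, no method recovers the invariant predictor, even on environmental features seen in training. When it holds, an explicit algorithm succeeds, including in cases where ERM has accuracy tending to zero.

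## 2 Related work

**Linear mixing.** Varying covariances reduce the number of environments to $O(\log d)$ or $O(1)$ (Chen et al., 2021; Wang et al., 2022). Finite-sample results in linear models include Ahuja et al. (2021), Lee et al. (2026), and the minimax rates of Zhou et al. (2026).

**Non-linear mixing.** Hyvärinen and Morioka (2016) recover latent variables by classifying the environment, and the first stage of our learner is their idea. Khemakhem et al. (2020), Lu et al. (2021), Li et al. (2023) and Zhang et al. (2024) prove identifiability from exact distributions. Measure-preserving maps are the classical obstruction to such results (Hyvärinen and Pajunen, 1999; Xi and Bloem-Reddy, 2023). Kamath et al. (2021) and Bing et al. (2023) give further limits of invariance. Lyu and Fu (2022) and Jiang (2026) study finite-sample recovery in non-linear ICA under diversity assumptions. To our knowledge, none of these works determines the best achievable risk on a shifted test distribution.

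**Overlap and transport.** Minimax rates under covariate shift depend on how well one source covers the target (Kpotufe and Martinet, 2021). Importance sampling needs a number of samples exponential in a Kullback–Leibler divergence (Chatterjee and Diaconis, 2018). We find a similar exponent, but it is set by many sources jointly. Bhagoji et al. (2019) and Pydi and Jog (2020) compute adversarial risk by transport duality. We use the same duality, with perturbations that come from estimation error.

## 3 Model and Informal Results

We call an (environment, label) pair a *component*. There are $K\ge2$ components. Component $k$ has weight $w_k>0$ and latent distribution $P_k$, with density $p_k$ on $\mathbb R^D$. The pooled distribution $\bar P=\sum_k w_kP_k$ has density $\bar p$. The learner sees $N$ independent copies of $(k,x)$, where

$$k\sim w,\qquad z\sim P_k,\qquad x=f(z),$$

and $f$ is an unknown injective Borel map into a Euclidean space.

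At test time $(z,y)\sim Q$ with $y\in\{\pm1\}$, and the learner predicts $y$ from $f(z)$. Let $q_\pm$ be the sub-probability densities of $z$ on $\{y=\pm1\}$, and let $q=q_++q_-$. We assume $q=0$ wherever $\bar p=0$. The 0-1 risk achievable when $f$ is known is $\mathcal R^*=\int\min(q_+,q_-)$.

**Definition 1.** The *minimax risk* with $N$ samples and capacity $M$ is

$$\mathcal R(N,M)=\sup_{\log|\mathcal F|\le M}\ \inf_{\hat g}\ \max_{f\in\mathcal F}\ \mathbb P\big(\hat g(f(z))\ne y\big).$$

The infimum is over all learners, possibly randomized, that know $\mathcal F$ and the latent distributions.

**The Gaussian model.** Here $z=(z_c,z_e)\in\mathbb R^{d_c}\times\mathbb R^d$ with $d_c\ge2$. Component $k$ has label $y_k$, weight $1/K$, and distribution

$$P_k=\mathcal N(\theta_k,I),\qquad \theta_k=(y_ks\,\mathbf e_1,\ m_k),$$

for a fixed $s>0$. The *symmetric model* has $E$ environments and $m_{(e,y)}=y\mu_e$. Up to rotating and rescaling $z_c$, it is the setting of Theorem 6.1 of Rosenfeld et al. with balanced labels. The optimal invariant predictor has logit $2sz_1$, where $z_1$ is the first coordinate of $z_c$. Its risk is $F(-s)$, where $F$ is the standard normal CDF.

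We test at a location $m$ using the distribution $Q_m$: the label $y$ is uniform and $z\sim\mathcal N((ys\,\mathbf e_1,m),I)$. The environmental features are useless under $Q_m$, so $\mathcal R^*=F(-s)$. The average of $Q_m$ and $Q_{-m}$ equals the average of the environment $\mu=m$ and its reversal $\mu=-m$.

**Remarks on the model.**

- Revealing the latent distributions strengthens the lower bounds. Our algorithm for the Gaussian model does not need them.
- The supremum over $\mathcal F$ expresses that we know the capacity of the model class and nothing more. A rigid class, such as linear maps, can allow further extrapolation.

**Theorem 3.1 (Informal, any model).** *Call two test points confusable if their posteriors over the components agree to the precision that $N/M$ samples provide at those points. The minimax excess risk is the largest mass of points with opposite Bayes labels that can be matched in confusable pairs.*

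**Theorem 3.2 (Informal, Gaussian).** *Keep the means within $\sqrt{2\log N}$ of $m$. Let $2\kappa$ be the distance between the affine hull of the positive ones and that of the negative ones. The minimax risk on $Q_m$ is $F(-s^2/\sqrt{s^2+\kappa^2})$.*

**Theorem 3.3 (Informal, algorithm).** *One predictor, computed without the latent parameters, recovers the invariant logit at every location where $\kappa=0$.*

## 4 Background on Posteriors and Matchings

Write $|\cdot|$ for the Euclidean norm, and define

$$\pi_k(z)=\frac{w_kp_k(z)}{\bar p(z)},\qquad \psi(z)=\big(\sqrt{\pi_k(z)}\big)_{k\le K},\qquad \beta(z)=\frac{q_+(z)-q_-(z)}{\bar p(z)}.$$

Let $\nu=|\beta|\bar P$, and let $\nu_+,\nu_-$ be its restrictions to $\{\beta>0\}$ and $\{\beta<0\}$. The measure $\nu$ has mass at most 1. A classifier $c$ on the latent space has excess risk

$$Q(c(z)\ne y)-\mathcal R^*=\nu\{c\ne\operatorname{sign}\beta\}.\tag{1}$$

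A *matching* of two finite measures is a measure on pairs whose two marginals are at most those measures.

**Definition 2.** Let $\mathcal B_t(z)\subset\mathbb R^K$ be the closed ball with center $\psi(z)$ and radius $\sqrt{|\beta(z)|/t}$. The *confusion profile* $\Gamma(t)$ is the supremum of the masses of matchings of $\nu_+$ with $\nu_-$ that are concentrated on pairs whose balls intersect.

The profile is non-increasing, is at most $1/2$, and does not involve $f$. A point has a large ball when it matters much more at test time than its training frequency would suggest.

We use the following form of Strassen's theorem (1965, Theorem 11). It follows from the version for probability measures by adding a dummy point and using inner regularity.

**Proposition 4.1 (Strassen).** *Let $\mu_+,\mu_-$ be finite Borel measures on a Polish space $X$, and let $\mathcal C\subset X\times X$ be closed. The largest mass of a matching concentrated on $\mathcal C$ equals the infimum over compact $U$ of $\mu_+(X\setminus U)+\mu_-(\mathcal C(U))$, where $\mathcal C(U)$ is the set of points related to some point of $U$.*

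## 5 The Limits of Learning under Arbitrary Mixing

Our first result holds for every choice of latent densities. Its constants do not depend on the dimension or on the number of environments.

**Theorem 5.1 (Any latent model).** *For every $t>0$ the following hold.*

1. $\mathcal R(N,M)-\mathcal R^*\le\Gamma(t)+2t(M+1)/N$.
2. *Let $\delta\in(0,1)$ and $B\ge1$ satisfy $\nu\{|\beta|>B\}\le\delta$. Put $\ell=\log(2B/\delta)$, and suppose $n:=\lfloor M/(2\ell)\rfloor\ge1$. Then*
$$\mathcal R(N,M)-\mathcal R^*\ge\Gamma(t)-2\delta-4\sqrt{N/(nt)}.$$

*In particular, under the conditions of part 2,*

$$\Gamma\Big(\frac{64\ell}{\delta^2}\cdot\frac NM\Big)-3\delta\ \le\ \mathcal R(N,M)-\mathcal R^*\ \le\ \Gamma\Big(\frac{\delta}{4}\cdot\frac NM\Big)+\delta.\tag{2}$$

*Proof sketch.* A cross-entropy fit of the posterior lands in $\mathcal B_t(z)$ for most test points. Strassen's theorem supplies a read-out that is correct on the whole ball, except on mass $\Gamma(t)$. For the converse, we let $f$ randomly swap matched regions of equal $\bar P$-mass. The swaps are nearly undetectable, and on average they cancel the label signal exactly. The full proof is in Appendix A. ∎

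The learner in part 1 gives an answer to the question of Rosenfeld et al. about the right formulation. It uses no invariance penalty and no generative model. It predicts the pair (environment, label), and all assumptions about the latent structure enter through a read-out of the predicted probabilities. At fixed accuracy, no method improves on it by more than a logarithmic factor in sample size.

To apply the theorem we need a way to build matchings. For $A\subset\{1,\dots,K\}$, let $S_A(z)$ be the collection of ratios $p_k(z)/p_l(z)$ with $k,l\in A$. Let $\mathcal R_A$ be the Bayes risk under $Q$ of predicting $y$ from $S_A$.

**Proposition 5.2.** *If all $p_k$ are positive, then for every $A$ and $t$,*

$$\Gamma(t)\ge\mathcal R_A-\mathcal R^*-\int\min\Big(q,\ 2t\sum_{k\notin A}w_kp_k\Big).$$

So components that put no samples near the test distribution contribute nothing, however diverse they are.

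## 6 The Threshold for Invariant Prediction in the Gaussian Model

Let $A(R)=\{k:|m_k-m|\le R\}$. *Weights* on a set $A$ are real numbers $(\alpha_k)_{k\in A}$ that sum to 1 over each of the two labels. They define

$$b_\alpha=\tfrac12\sum_ky_k\alpha_km_k,\qquad \bar m_\alpha=\tfrac12\sum_k\alpha_km_k.$$

One can view $\bar m_\alpha\pm b_\alpha$ as the class means of a virtual environment. Let $\kappa(R)$ be the minimum of $|b_\alpha|$ over weights on $A(R)$, with $\kappa(R)=\infty$ if a label is missing. Put

$$\operatorname{err}(\kappa)=F\big(-s^2/\sqrt{s^2+\kappa^2}\big).$$

This increases from the invariant risk $F(-s)$ at $\kappa=0$ to chance at $\kappa=\infty$.

**Theorem 6.1 (Gaussian minimax risk).** *For each $\delta>0$ there is $C=C(s,\delta)$ such that the following hold for $Q_m$.*

1. *If $R\ge\sqrt{2\log N}+\sqrt{2\log K}+C$ and $M\ge C(1+\log K+\min_k|m_k-m|^2)$, then $\mathcal R(N,M)\ge\operatorname{err}(\kappa(R))-\delta$.*
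2. *Let $L$ bound $K$, $M$ and, if $\kappa(R)<\infty$, the $\ell_1$ norm of some minimizing weights. If $0\le R\le\sqrt{2\log N}-C\sqrt{\log L}$, then $\mathcal R(N,M)\le\operatorname{err}(\kappa(R))+\delta$.*

The maps behind part 1 are only measurable. The next theorem shows that a bounded number of regular maps suffices.

**Theorem 6.2 (Smooth mixing).** *For all $\delta,H>0$ there is $C=C(s,\delta,H)$ with the following property. Let $R\ge\sqrt{2\log N}+\sqrt{2\log K}+C$ and $\kappa=\kappa(R)$. If $0<\kappa<\infty$, assume that minimizing weights satisfy $|\langle b_\alpha,m-\bar m_\alpha\rangle|\le H\kappa(1+\kappa)$. Then there is a class of at most $C$ smooth $C$-bi-Lipschitz diffeomorphisms of $\mathbb R^D$ on which every learner has worst-case risk at least $\operatorname{err}(\kappa)-\delta$ under $Q_m$.*

*In the symmetric model with $|m|\ge\sqrt{2\log K}+C$, the same bound holds for the worse of the two environments $\mu=\pm m$.*

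### An algorithm that attains the threshold

The upper bounds so far use the latent parameters and the test location. In domain generalization neither is known. The following algorithm reads the latent geometry from how often components are confused. It then uses the hardest virtual environment that it can build from the components most probable at $x$.

It has one parameter $L$. Set $\zeta=L^{-10}$, $\lambda=48\zeta L$ and $\varepsilon^2=L^{C_0}/N$, where $C_0$ is fixed in Appendix B.3.

1. On half of the data, fit an estimate $\hat\pi(x)$ of the posterior of $k$.
2. On the other half, compute the average $\hat\omega_{kl}$ of $\min(\hat\pi_k,\hat\pi_l)$ for $k\ne l$. Call the pair *resolved* if $\hat\omega_{kl}\ge(\varepsilon/\zeta)^2$. For resolved pairs define $\hat\Delta_{kl}$ by $\frac2KF(-\frac12\hat\Delta_{kl}^{1/2})=\min(\hat\omega_{kl},\frac1K)$. Set $\hat\Delta_{kk}=0$.
3. Given $x$, sort the components by decreasing $\hat\pi_k(x)$. For each prefix that contains both labels and only resolved pairs, minimize over weights on that prefix
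$$\hat G(\alpha)=-\tfrac12\sum_{k,l}y_ky_l\alpha_k\alpha_l\hat\Delta_{kl}+\lambda|\alpha|^2.$$
4. Take the shortest prefix whose minimum is within $2\lambda L^2$ of the smallest minimum. With its minimizer $\alpha$, output the logit
$$\hat g(x)=\sum_ky_k\alpha_k\log\hat\pi_k(x)+\tfrac14\sum_{k,l}y_k\alpha_k\alpha_l\hat\Delta_{kl}.$$

If any step is undefined, output 0. Steps 3 and 4 solve at most $K$ linear systems.

**Theorem 6.3 (Adaptivity).** *Let $L$ bound $K$, $D$, $s$, $\log N$ and all $|m_k|$. Suppose either*

- *(a) $f$ lies in a known class of log-size at most $L$, or*
- *(b) $f:\mathbb R^D\to\mathbb R^D$ is $L$-bi-Lipschitz.*

*There is a constant $C$, depending only on $s$ and in case (b) on $D$, such that the following holds for every $|m|\le L$. If for some $0\le R\le\sqrt{2\log N}-C\sqrt{\log L}$ there are weights $\alpha^*$ on $A(R)$ with $b_{\alpha^*}=0$ and $\|\alpha^*\|_1\le L$, then*

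$$\mathbb P\big(|\hat g(f(z))-2sz_1|>C/L\big)\le C/L,$$

*where the probability is over the training data and $z\sim Q_m$.*

### Consequences for the symmetric model

Let $c(r)$ be the number of environments with one of $\pm\mu_e$ within distance $r$ of $m$, plus one if some environment has both. Let $r^*(m)$ be the least $r$ at which $c(r)\ge d+2$ and each label has a mean within $r$ of $m$.

**Corollary 6.4 (Sharp threshold).** *Fix $d_c$, $d$, $m$ and $r>0$, and fix $\mu_1,\dots,\mu_E$ outside a null set. Multiply $m$ and all $\mu_e$ by $a\to\infty$, and let $N=\lceil e^{a^2r^2/2}\rceil$.*

1. *If $r>r^*(m)$, the algorithm's risk tends to $F(-s)$ on both environments $\pm am$, for every bi-Lipschitz $f$.*
2. *If $r<r^*(m)$, then for each $\delta>0$ there is $C$ such that, for large $a$, every learner has risk at least $\frac12-\delta$ on one of them for some smooth $C$-bi-Lipschitz $f$.*

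The radius $r^*(m)$ is finite exactly when $E>d$, which is the linear threshold of Rosenfeld et al. Non-linearity leaves this count unchanged, but only nearby environments are counted.

**Corollary 6.5 (High dimensions).** *Draw the $\mu_e$ independently from $\mathcal N(\bar\mu,\tau^2I_d)$, with $\tau>0$ fixed, $|\bar\mu|^2/d\to\rho$ and $2d\le E\le e^{o(d)}$. Let $m$ be either a fresh draw or $\mu_1$, and let $N=\lceil e^{cd}\rceil$ with $c>0$. With probability tending to one:*

1. *If $c>\tau^2+2\rho$, the algorithm has risk $F(-s)+o(1)$ on both environments $\pm m$, for every class with $\log|\mathcal F|\le e^{o(d)}$.*
2. *If $c<\tau^2+2\rho$, then for each $\delta>0$ Theorem 6.2 gives a class on which every learner has worst-case risk at least $\frac12-\delta$ on one of them.*

For the prior used in the simulations of Rosenfeld et al., the threshold is $e^{(6+o(1))d}$ samples. The case $m=\mu_1$ shows that coverage alone is not enough. Reversing a training environment leaves the marginal distribution of $z_e$ unchanged, yet it is as hard as reversing a new one.

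With enough overlap, on the other hand, invariant prediction does improve on ERM.

**Corollary 6.6 (Separation from ERM).** *Let the $d+1$ means be $\mu$ and $\mu+\mathbf e_i$ for $1\le i\le d$, where $|\mu|^2=\log d$. Let $\log|\mathcal F|\le\operatorname{poly}(d)$. With $\operatorname{poly}(d)$ samples, the algorithm has risk $F(-s)+o(1)$ on every reversed training environment. The average risk of unrestricted population ERM on these environments tends to 1.*

### Unequal covariances

Finally, let $z_e\sim\mathcal N(m_k,h\Sigma_k)$ in component $k$, with arbitrary positive definite $\Sigma_k$. At test time let $z_e\sim\mathcal N(m,hI)$, independently of $(z_c,y)$. Put $J_k(u)=\frac12(u-m_k)^\top\Sigma_k^{-1}(u-m_k)$. Then $J_k(m)/h$ is the leading term of the Kullback–Leibler divergence from the test distribution to component $k$.

**Theorem 6.7.** *Fix $r>0$, and let $h\to0$ with $N=\lceil e^{r/h}\rceil$ and $M=h^{-2}$. Let $A=\{k:J_k(m)<r\}$. For almost every $m$, the minimax risk tends to $F(-s)$ if*

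$$\operatorname{aff}\{\nabla J_k(m):k\in A,\ y_k=1\}\ \cap\ \operatorname{aff}\{\nabla J_k(m):k\in A,\ y_k=-1\}\ne\emptyset,$$

*and to $\frac12$ otherwise.*

For gradients in general position, the condition says that $A$ contains both labels and at least $d+2$ components. The savings that varying covariances give under linear mixing then disappear.

## 7 Conclusion

Under unknown non-linear mixing, the achievable out-of-distribution risk is governed by the confusion profile. In the Gaussian model this gives a sharp threshold for all algorithms, and an explicit algorithm that meets it.

Three limitations remain. Bound (2) has a logarithmic gap and is not sharp as $\delta\to0$. We adapt to unknown latent parameters only when the covariances are equal. And the lower bounds choose the hard class after the latent distributions, so a particular class may be easier. Any guarantee beyond our threshold must therefore use a property of the class other than bounded size, smoothness or bounded distortion.

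## A Results from Section 5

Throughout the appendix we write $\hat\pi(z)$ for $\hat\pi(f(z))$.

### A.1 Proof of Theorem 5.1, part 1

Push $\nu_\pm$ forward under the map sending $z$ to the center and radius of $\mathcal B_t(z)$. Intersection of balls is a closed relation. Matchings of the images lift to matchings of $\nu_\pm$ by disintegration, so their mass is at most $\Gamma(t)$.

Fix $\eta>0$. By Proposition 4.1 there is a compact family $U$ of balls with

$$\nu_+\{\mathcal B_t(z)\notin U\}+\nu_-\{\mathcal B_t(z)\text{ meets a member of }U\}\le\Gamma(t)+\eta.$$

Let $G=1$ on the union of the balls in $U$, and $G=-1$ elsewhere. Outside a set of $z$ of $\nu$-mass $\Gamma(t)+\eta$, the function $G$ equals $\operatorname{sign}\beta(z)$ on all of $\mathcal B_t(z)$.

Let $\hat\pi$ maximize the likelihood of the observed components over $\{\pi\circ f'^{-1}:f'\in\mathcal F\}$, where each function is extended by a constant off the range of $f'$. Predict $G(\sqrt{\hat\pi})$. The mass on which the estimate leaves the ball is

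$$\nu\{\sqrt{\hat\pi(z)}\notin\mathcal B_t(z)\}=\mathbb E_{\bar P}\Big[|\beta|\,\mathbf 1\{|\beta|<t|\sqrt{\hat\pi}-\psi|^2\}\Big]\le t\,\mathbb E_{\bar P}|\sqrt{\hat\pi}-\psi|^2.$$

By Lemma C.1 its expectation is at most $2t(M+1)/N$. Apply (1) and let $\eta\to0$. ∎

### A.2 Proof of Theorem 5.1, part 2

We build a class of random swaps and apply Assouad's method (see Tsybakov, 2009).

**Rounding.** Let $\beta'=\operatorname{sign}(\beta)\,\delta\lfloor|\beta|/\delta\rfloor\,\mathbf 1\{|\beta|\le B\}$ and $\nu'=|\beta'|\bar P$. Then $\nu'\le\nu$, and their masses differ by at most $2\delta$.

Take any matching $\gamma$ allowed in Definition 2, and multiply it by the smaller of the values of $\beta'/\beta$ at its two endpoints. This gives a matching of the positive and negative parts of $\nu'$. Its mass $\Gamma'$ satisfies $\operatorname{mass}(\gamma)-2\delta\le\Gamma'\le\frac12$.

Partition $\{\beta'\ne0\}$ into finitely many cells, on each of which $\beta'$ is constant and $\psi$ has diameter at most $\frac12\sqrt{\delta/t}$. Let $\gamma_{ij}$ be the matched mass between a positive cell $i$ and a negative cell $j$. Let $b_{ij}\ge\delta$ be the larger of their values of $|\beta'|$. On these cells $|\beta|\le2|\beta'|$. So if $\gamma_{ij}>0$, then for all $z$ in cell $i$ and $z'$ in cell $j$,

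$$|\psi(z)-\psi(z')|\le2\sqrt{2b_{ij}/t}+\sqrt{\delta/t}\le4\sqrt{b_{ij}/t}.\tag{3}$$

**Blocks.** The measure $\bar P$ has no atoms. For each $r\le n$ and each $(i,j)$ with $\gamma_{ij}>0$, we can therefore choose a subset of cell $i$ and a subset of cell $j$, each of $\nu'$-mass $\gamma_{ij}/n$, with all these sets disjoint. Let $Z_r$ be the union of the sets with index $r$. Then $\nu'(Z_r)=2\Gamma'/n$.

**Swaps.** Consider one pair of sets. Name them $U,V$ so that $|\beta'|=a\delta$ on $U$ and $|\beta'|=a'\delta$ on $V$, with integers $a\ge a'\ge1$. Their $\nu'$-masses agree, so we can cut $U$ into $a'$ pieces and $V$ into $a$ pieces, all of equal $\bar P$-mass. Any two pieces are related by a measure-preserving Borel bijection (Kechris, 1995, Theorem 17.41).

Given a seed $\xi\in[0,1)$, let $v=\lfloor(a+a')\xi\rfloor$. If $v<a$, swap piece $u$ of $U$ with piece $u+v \bmod a$ of $V$, for every $u$. Otherwise do nothing. For a uniform seed, each point of $U\cup V$ is sent into $U$ with probability $a'/(a+a')$ and into $V$ with probability $a/(a+a')$. Since $\beta'$ has opposite signs on $U$ and $V$, its expected value at the image is zero.

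Give all pairs in block $r$ the same seed $\xi_r$, with $\xi_1,\dots,\xi_n$ independent and uniform. Let $f_\xi$ perform all the swaps and fix every other point. It is a $\bar P$-preserving involution that maps each block to itself, and

$$\mathbb E_{\xi_r}\,\beta'(f_\xi(x))=0\qquad\text{for all }x\in Z_r.\tag{4}$$

The action on a block changes only when its seed crosses a rational with denominator at most $2B/\delta$. So the class $\{f_\xi\}$ has at most $(2B/\delta)^{2n}\le e^M$ members.

**The risk.** By (1), the excess risk of a classifier $\hat g$ is at least $\sum_r\mathcal L_r$, where

$$\mathcal L_r=\nu'\{z\in Z_r:\hat g(f_\xi(z))\ne\operatorname{sign}\beta'(z)\}=\frac{\Gamma'}n-\frac12\int_{Z_r}\beta'(f_\xi(x))\,\hat g(x)\,d\bar P(x).$$

Note that $0\le\mathcal L_r\le1/n$.

Suppose the training data were generated with block $r$ reset to the identity. Then $\hat g$ would be independent of $\xi_r$, and (4) would give $\mathbb E\mathcal L_r=\Gamma'/n$.

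Under $f_\xi$, an observation $(k,x)$ has density $\bar p(x)\pi_k(f_\xi(x))$. The pair $(i,j)$ moves $\bar P$-mass at most $2\bar P(U)=2\gamma_{ij}/(nb_{ij})$. By (3), resetting the block changes the law of one observation by squared Hellinger distance

$$\int_{Z_r}|\psi\circ f_\xi-\psi|^2\,d\bar P\le\sum_{i,j}\frac{2\gamma_{ij}}{nb_{ij}}\cdot\frac{16b_{ij}}t\le\frac{16}{nt}.$$

For each $\xi$, the two laws of the whole sample are thus within total variation $4\sqrt{N/(nt)}$. Hence $\mathbb E\mathcal L_r\ge\frac1n\big(\Gamma'-4\sqrt{N/(nt)}\big)$. Summing over $r$ and taking the supremum over $\gamma$ proves part 2.

Bound (2) follows because $M\ge1$ and $n\ge M/(4\ell)$. ∎

### A.3 Proof of Proposition 5.2

We have $q_\pm\,dz=\nu_\pm+\min(q_+,q_-)\,dz$. So the common part of the images of $\nu_+$ and $\nu_-$ under $S_A$ has mass $\mathcal R_A-\mathcal R^*$. By disintegration there is a matching of this mass on pairs with equal $S_A$.

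Let $\psi_A$ be $\psi$ with its coordinates outside $A$ set to zero, rescaled to unit length. If $A$ is empty, use any fixed non-negative unit vector. Then $\psi_A$ is a function of $S_A$, and $|\psi-\psi_A|^2\le2\sum_{k\notin A}\pi_k$.

Thus $\psi_A(z)\in\mathcal B_t(z)$ unless $|\beta|<2t\sum_{k\notin A}\pi_k$. The $\nu$-mass of this exceptional set is at most the integral in the statement. Delete the pairs with an exceptional endpoint. In each remaining pair, both balls contain $\psi_A$. ∎

## B Results from Section 6

Constants may change from line to line. An error of $O(\delta)$ suffices, since $\delta$ can be rescaled.

### B.1 Proof of Theorem 6.1

Let $A=A(R)$ and $\kappa=\kappa(R)$. The statistic $S_A$ is equivalent to the projection of $z$ onto $W=\operatorname{span}\{\theta_k-\theta_l:k,l\in A\}$. Hence $\mathcal R_A=F(-s|\Pi_W\mathbf e_1|)$.

If a label is missing from $A$, then $\Pi_W\mathbf e_1=0$. Otherwise let $V$ be the span of the differences $m_k-m_l$ with $k,l\in A$ and $y_k=y_l$. Let $b$ be the minimizing $b_\alpha$. Then $b\perp V$, and we have the orthogonal decomposition

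$$W=(\{0\}\times V)\oplus\mathbb R\,(s\mathbf e_1,b).\tag{5}$$

So $|\Pi_W\mathbf e_1|=s/\sqrt{s^2+\kappa^2}$. In both cases $\mathcal R_A=\operatorname{err}(\kappa)$.

**Part 1.** We have $|\beta|\le q/(w_kp_k)$ for every $k$. Lemma C.3, applied to the nearest component, allows $\log B\le C(1+\log K+\min_k|m_k-m|^2)$. So $n\ge1$ in Theorem 5.1. Take $t=16N/\delta^2$.

For $k\notin A$ let $v_k=(m_k-m)/|m_k-m|$, and put $u=\sqrt{2\log(K/\delta)}$. Split the integral in Proposition 5.2 according to whether $\langle v_k,z_e-m\rangle\le u$ for all $k\notin A$. This bounds it by

$$Ke^{-u^2/2}+2te^{-(R-u)^2/2}\le2\delta.$$

Theorem 5.1 and Proposition 5.2 now give the claim.

**Part 2.** If $\kappa=\infty$, guess. Otherwise, for the minimizing weights, $\sum_ky_k\alpha_k\log\pi_k(z)$ differs by a known constant from $2sz_1+2\langle b,z_e-m\rangle$. The sign of this statistic has risk $\operatorname{err}(\kappa)$.

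Lemmas C.1–C.3, with $\zeta=\delta/L$, show that substituting $\hat\pi$ changes the statistic by at most $4\delta$, except with probability $O(\delta)$. Given $y$, the statistic is Gaussian with standard deviation at least $2s$. So its sign changes with probability $O(\delta)$. ∎

### B.2 Proof of Theorem 6.2

The case $\kappa=0$ is the Bayes bound. Otherwise we scramble a direction in which the nearby components all have the same distribution.

**The direction.** If $\kappa=\infty$, let $u=\mathbf e_1$. If $0<\kappa<\infty$, let

$$u=\frac{(\kappa\mathbf e_1,\,-sb/\kappa)}{\sqrt{s^2+\kappa^2}}.$$

In both cases $u\perp W$, by (5) in the second. So $\langle u,\theta_k\rangle$ has a common value $c$ on $A=A(R)$. Take $c=0$ if $A$ is empty. Put $\sigma(z)=(\langle u,z\rangle-c,\langle\mathbf e_2,z\rangle)$, and let $\Pi$ project onto the orthogonal complement of $u$ and $\mathbf e_2$. The pair $(\sigma,\Pi z)$ is a system of orthonormal affine coordinates.

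Under $P_k$ with $k\in A$, the variable $\sigma$ is standard normal and independent of $\Pi z$. Under $Q_m$ given $y$, it is $\mathcal N((c_y,0),I)$ and independent of $\Pi z$. The hypothesis gives $|c_y|\le H':=2s+H(1+s)$. The Bayes risk from $\Pi z$ alone is $F(-s|\Pi\mathbf e_1|)=\operatorname{err}(\kappa)$.

**The maps.** Let $z_0=(0,m)$, and view the vectors $v_k$, $k\notin A$, as elements of $\mathbb R^D$. With $\omega=\log(K+1)$, define

$$\varphi(z)=\omega^{-1}\log\sum_{k\notin A}\exp\big(\omega\langle v_k,\Pi(z-z_0)\rangle\big).$$

This function is smooth and 1-Lipschitz. It exceeds the largest of the inner products by an amount between 0 and 1.

Let $\rho=s+\sqrt{2\log((K+1)/\delta)}$ and $\chi=\chi_0(\varphi-\rho)$. Here $\chi_0$ is a fixed smooth function into $[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. If the sum is empty, let $\chi=1$. Each inner product has mean at most $s$ and variance at most 1 given $y$, so $Q_m(\chi=1)\ge1-\delta$.

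Take the maps $T_j^\chi$ and probabilities $\lambda_j$ of Lemma C.4 for $(\delta,H')$, and set

$$f_j(\sigma,\Pi z)=\big(T_j^{\chi(z)}(\sigma),\ \Pi z\big).$$

Since $\chi$ depends only on $\Pi z$, this is a diffeomorphism, and it preserves $P_k$ for every $k\in A$. The number of maps and their bi-Lipschitz constants depend only on $\delta$ and $H'$.

**The bound.** Wherever $f_j(z)\ne z$, we have $\varphi(z)<\rho+2$ and $|\sigma|\le C$. Therefore $\langle v_k,z-z_0\rangle\le\rho':=\rho+2+C+H'$ for every $k\notin A$. For such $k$, this set has $P_k$-mass at most $F(\rho'-R)\le\delta/N$. So under every $f_j$ the training sample is within total variation $\delta$ of its law under the identity.

Draw $j$ with probability $\lambda_j$. At a cost of $\delta$, we may assume the learner's classifier is independent of $j$. Given $y$, the test observation is within total variation $2\delta$ of one in which $\sigma$ is replaced by independent standard noise. The average risk is thus at least $\operatorname{err}(\kappa)-3\delta$.

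**The symmetric model.** Add the direction $-m/|m|$ to the sum defining $\varphi$. If $|m|\ge\rho'+1$, then $f_j$ moves only points with $\langle z_e,m/|m|\rangle\ge1$. On the half-space $\langle z_e,m\rangle<0$, redefine it as $z\mapsto-f_j(-z)$. The set of components is symmetric, so the total variation bound for the training sample at most doubles. Each of $Q_{\pm m}$ lies in its own half-space with probability at least $1-\delta$. The bound therefore holds for both, with the same distribution of $j$. It then holds for their average, which is the average of the environments $\pm m$. ∎

### B.3 Proof of Theorem 6.3

By enlarging $C$, we may assume that $L$ is large and $N\ge L$.

**The first stage.** We claim that for a suitable $C_0$, with probability $1-O(1/L)$, there is a posterior $\pi'$ with

$$|\log\pi'_k-\log\pi_k|\le\zeta\ \text{ for all }k,z,\qquad\mathbb E_{\bar P}|\sqrt{\hat\pi}-\sqrt{\pi'}|^2\le\varepsilon^2.\tag{6}$$

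In case (a), take $\pi'=\pi$. Maximize the likelihood over the models

$$x\mapsto\operatorname{softmax}_k\big(\langle\theta_k',f'^{-1}(x)\rangle-\tfrac12|\theta_k'|^2\big),$$

with $f'\in\mathcal F$ and the $\theta'_k$ on a grid in $[-L,L]^D$ of mesh $(NL)^{-10}$. Set $f'^{-1}=0$ off the range of $f'$. This family has log-size $O(L^3)$. The square root of the softmax is 1-Lipschitz from $\ell_\infty$ to $\ell_2$, so some member is within squared Hellinger distance $N^{-3}$ of the truth. Treating that member as the truth changes the law of the sample by at most $1/N$ in total variation. Lemma C.1 and the triangle inequality give (6).

In case (b), partition the observation space into cubes of diameter $\zeta/(4L^2)$. Let $\hat\pi$ be the empirical frequencies of $k$ in each cube, taken uniform if the cube is empty. Let $\pi'$ be the true frequencies. The first part of (6) holds because $\log\pi_k$ is $4L$-Lipschitz in $z$.

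A cube with $j$ samples has expected squared Hellinger error at most $2K/(j+1)$. Averaging over the binomial $j$ and weighting by the cube's mass, each cube contributes at most $4K/N$. A latent ball of radius $O(L)$ carries all but $1/N$ of the mass, and its image meets $L^{O(D)}$ cubes. Markov's inequality gives (6).

**Distances.** Let $\Delta_{kl}=|\theta_k-\theta_l|^2$. The true overlap is

$$\omega_{kl}=\mathbb E_{\bar P}\min(\pi_k,\pi_l)=\tfrac2KF\big(-\tfrac12\Delta_{kl}^{1/2}\big).$$

Define $\omega'_{kl}$ and $\tilde\omega_{kl}$ as the same expectation with $\pi'$ and $\hat\pi$ in place of $\pi$. By (6) and Minkowski's inequality, $|\sqrt{\tilde\omega}-\sqrt{\omega'}|\le\varepsilon$. Given the first half of the data, $\mathbb E(\sqrt{\hat\omega}-\sqrt{\tilde\omega})^2\le\operatorname{Var}(\hat\omega)/\tilde\omega\le2/N$. So with probability $1-O(1/L)$, all pairs have $|\sqrt{\hat\omega}-\sqrt{\tilde\omega}|\le\varepsilon$. Condition on this event and on (6).

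A resolved pair then has $|\log\hat\omega-\log\omega|\le6\zeta$. The inequality $F'(u)\ge uF(-u)$ gives $|d\log\omega/d\Delta|\ge1/8$. Hence

$$|\hat\Delta_{kl}-\Delta_{kl}|\le48\zeta\quad\text{for resolved pairs.}\tag{7}$$

An unresolved pair has $\tilde\omega\le4\varepsilon^2/\zeta^2$.

**A good prefix.** Define

$$\mathcal E(z)=|\sqrt{\hat\pi}-\sqrt{\pi'}|^2+\sum_{\{k,l\}\text{ unresolved}}\min(\hat\pi_k,\hat\pi_l).$$

Then $\mathbb E_{\bar P}\mathcal E\le3K^2\varepsilon^2/\zeta^2$. Let $\Lambda$ be given by Lemma C.3 with $\delta=1/L$, and put $\eta(z)=q(z)/(\Lambda\bar p(z))$. By that lemma, inequality (9) and the bound on $R$, the following hold with $Q_m$-probability $1-O(1/L)$:

$$\pi_k\ge\eta\ \text{ for all }k\in A(R),\qquad\mathcal E\le\zeta^2\eta,\qquad|z_e|\le2L.$$

Fix such a $z$, and let $A^\circ=\{k:\hat\pi_k\ge\eta/4\}$. This set is a prefix of the sorted list. It contains $A(R)$, because there $\sqrt{\hat\pi_k}\ge(e^{-\zeta/2}-\zeta)\sqrt\eta$. All its pairs are resolved, because otherwise $\mathcal E\ge\eta/4$. Finally, $|\sqrt{\pi'_k/\hat\pi_k}-1|\le2\zeta$ on $A^\circ$, so

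$$|\log\hat\pi_k-\log\pi_k|\le6\zeta\quad\text{for }k\in A^\circ.\tag{8}$$

**The selected weights.** For any weights,

$$-\tfrac12\sum_{k,l}y_ky_l\alpha_k\alpha_l\Delta_{kl}=\Big|\sum_ky_k\alpha_k\theta_k\Big|^2=4s^2+4|b_\alpha|^2.$$

By (7), on a resolved set,

$$\tfrac\lambda2|\alpha|^2\le\hat G(\alpha)-4s^2-4|b_\alpha|^2\le\tfrac{3\lambda}2|\alpha|^2.$$

So every minimum in step 3 is attained and is at least $4s^2$. Using $\alpha^*$, the minimum for $A^\circ$ is at most $4s^2+\frac32\lambda L^2$. Thus $A^\circ$ passes the test in step 4, and the selected prefix lies inside it. The selected weights satisfy $4|b_\alpha|^2+\frac\lambda2|\alpha|^2\le\frac72\lambda L^2$. Consequently

$$|b_\alpha|=O(L^{-7/2}),\qquad\|\alpha\|_1=O(L^{3/2}),\qquad|\bar m_\alpha|=O(L^{5/2}).$$

**The output.** Up to a term independent of $k$, we have $\log\pi_k=\langle\theta_k,z\rangle-\frac12|\theta_k|^2$. Expanding $\Delta_{kl}$, and using $\sum_ky_k\alpha_k=0$ and $\sum_k\alpha_k=2$, gives

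$$\sum_ky_k\alpha_k\log\pi_k+\tfrac14\sum_{k,l}y_k\alpha_k\alpha_l\Delta_{kl}=2sz_1+2\langle b_\alpha,z_e-\bar m_\alpha\rangle.$$

The last term is $O(1/L)$. By (7) and (8), the output $\hat g$ differs from the left side by $O(\zeta L^3)$. ∎

### B.4 Proofs of the corollaries

In the environment $\mu=m$, the law of $z$ is at most the sum of its laws under $Q_m$ and $Q_{-m}$. By symmetry, the hypothesis of Theorem 6.3 holds at $-m$ whenever it holds at $m$. That theorem therefore gives risk $F(-s)+O(1/L)$ on both environments $\pm m$.

**Corollary 6.4.** Work before scaling. For a radius $r'$, let $I_\pm=\{e:|m\mp\mu_e|\le r'\}$, and suppose both sets are non-empty. Then $2b_\alpha=\sum_e\gamma_e\mu_e$, where $\gamma_e$ is the total weight on environment $e$.

If $I_+$ and $I_-$ intersect, the only constraint on $\gamma$ is $\sum_e\gamma_e=2$. If they are disjoint, $\gamma$ must sum to 1 on each. In both cases $\gamma$ ranges over an affine space of dimension $c(r')-2$ that avoids the origin. A generic linear map to $\mathbb R^d$ vanishes somewhere on such a space exactly when its dimension is at least $d$. So, outside a null set of means, $\kappa(r')=0$ if and only if $r'\ge r^*(m)$.

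Now choose $r'$ strictly between $r$ and $r^*(m)$, and put $R=ar'$. If $r>r^*(m)$, apply Theorem 6.3(b) with $L=a^3$. The weights $\alpha^*$ do not depend on $a$. If $r<r^*(m)$, then $\kappa$ is either infinite or a positive multiple of $a$. In the second case $\langle b_\alpha,m-\bar m_\alpha\rangle$ scales as $a^2$. So Theorem 6.2 applies with $H$ independent of $a$, and $\operatorname{err}(\kappa)\to\frac12$. For $m=0$ the test environment is $Q_0$ itself. ∎

**Corollary 6.5.** Gaussian concentration gives, uniformly over the $\mu_e$ independent of $m$,

$$|m-\mu_e|^2=(2\tau^2+o(1))d,\qquad|m+\mu_e|^2=(2\tau^2+4\rho+o(1))d.$$

Also $|2m|^2=(4\tau^2+4\rho+o(1))d$. If $c<\tau^2+2\rho$, no negative component lies within $\sqrt{2\log N}+\sqrt{2\log K}+C$ of $m$. Theorem 6.2 applies with $\kappa=\infty$.

Let $c>\tau^2+2\rho$. Then both components of each environment $2,\dots,2d$ lie within $\sqrt{2\log N}-\Omega(\sqrt d)$ of $m$. Let $\hat\mu$ and $\hat\Sigma$ be the empirical mean and covariance of these $2d-1$ vectors. The weights

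$$\alpha^*_{(e,\pm)}=\frac{1-(\mu_e-\hat\mu)^\top\hat\Sigma^{-1}\hat\mu}{2d-1}$$

give $b_{\alpha^*}=0$. The least singular value of an $n\times d$ standard Gaussian matrix is at least $\sqrt n-\sqrt d-u$ with probability $1-e^{-u^2/2}$ (Davidson and Szarek, 2001). Taking $n=2d-2$ shows $\|\hat\Sigma^{-1}\|=O(1)$, so $\|\alpha^*\|_1\le\operatorname{poly}(d)$. Apply Theorem 6.3(a) with $L=e^{o(d)}$. ∎

**Corollary 6.6.** All the means $\pm\mu_e$ lie within $R=2\sqrt{\log d}+2$ of each other. The origin is an affine combination of the $\mu_e$ with coefficients of $\ell_1$ norm at most $1+2\|\mu\|_1$. Theorem 6.3(a) applies with $L$ and $N$ polynomial in $d$.

The logit $\langle\mu,z_e\rangle$ has vanishing training risk for both the 0-1 and the logistic loss. So the training error $\epsilon$ of ERM tends to zero. Class $y$ of a reversed environment is a shift, of length $2s$, of class $-y$ of the corresponding training environment. A correct prediction on the first is an error on the second. By Cauchy–Schwarz, the average accuracy of ERM on the reversed environments is at most $e^{2s^2}\sqrt\epsilon\to0$. ∎

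### B.5 Proof of Theorem 6.7

Work in $\mathbb R^A$ modulo constant vectors, and write $J=(J_k)_{k\in A}$ and $\mathbf y=(y_k)_{k\in A}$. Up to a known additive constant, the log-likelihood vector is $-X/h$, where

$$X=J(z_e)-hsz_1\mathbf y.$$

So $S_A$ is equivalent to $X$. By linear duality, the two affine hulls meet exactly when $\mathbf y\notin\operatorname{range}dJ(m)$.

The entries of $dJ$ are polynomials. So for almost every $m$, the matrices $dJ$ and $[dJ,\mathbf y]$ have constant rank near $m$ for every subset of components, and no $J_k(m)$ equals $r$. Choose $\eta>0$ and a ball around $m$ on which $|J_k-r|>2\eta$ for all $k$.

**The hulls meet.** By the constant rank theorem, $J$ maps a neighborhood of $m$ onto a submanifold to which $\mathbf y$ is not tangent. So there is a smooth function $G$ near $J(m)$ with $G(J(u)+\tau\mathbf y)=\tau$. Hence $sz_1=-G(X)/h$. This is a Lipschitz function of the log-likelihood vector, with a constant independent of $h$.

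With probability tending to one, $w_kp_k\ge qe^{-(r-\eta)/h}$ for all $k\in A$. Lemmas C.1 and C.2, with $\zeta=h$, then give a consistent estimate of $z_1$. The risk tends to $F(-s)$.

**The hulls do not meet.** By constant rank, there is a smooth compactly supported vector field $v$ with $dJ\,v=\mathbf y$ near $m$. Its flow $\phi$ satisfies $J(\phi_\tau(u))=J(u)+\tau\mathbf y$ there. So $X=J(\phi_{-hsz_1}(z_e))$ with probability tending to one.

Write $z_e=m+\sqrt h\,\xi$ with $\xi$ standard normal. Uniformly over bounded $z_1$, the diffeomorphisms

$$\xi\mapsto h^{-1/2}\big(\phi_{-hsz_1}(m+\sqrt h\,\xi)-m\big)$$

converge to the identity in $C^1$ on compact sets. So the law of $X$ given $y$ is within $o(1)$ total variation of the law of $J(z_e)$, which does not depend on $y$. Thus $\mathcal R_A\to\frac12$.

Take $t=N/h$. Splitting over the chosen ball shows that the integral in Proposition 5.2 tends to zero. For fixed $\delta$ we may take $\log B=O(1/h)$, so $n\ge1$ for small $h$. Theorem 5.1 gives $\liminf\mathcal R(N,M)\ge\frac12$, and guessing attains $\frac12$. ∎

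## C Technical Lemmas

**Lemma C.1 (Standard likelihood bound).** *Let $\mathcal H$ be a finite family of conditional laws of $k$ given $x$ that contains the true law $h_0$. Let $\hat\pi$ maximize the likelihood of $N$ samples over $\mathcal H$, and put $d(h)^2=\mathbb E_x|\sqrt h-\sqrt{h_0}|^2$. Then*

$$\mathbb P(d(\hat\pi)^2>u)\le|\mathcal H|e^{-Nu/2},\qquad\mathbb E\,d(\hat\pi)^2\le2(\log|\mathcal H|+1)/N.$$

*Proof.* The square root of the likelihood ratio of $h$ to $h_0$ has expectation $(1-d(h)^2/2)^N$. Markov's inequality and a union bound give the first claim. Integration gives the second. ∎

**Lemma C.2.** *Let $\Lambda>0$ and $0<\zeta\le\frac12$. Outside a set of $Q$-probability at most $\Lambda\zeta^{-2}\,\mathbb E_{\bar P}|\sqrt{\hat\pi}-\psi|^2$, every $k$ with $w_kp_k\ge q/\Lambda$ satisfies $|\log\hat\pi_k-\log\pi_k|\le4\zeta$.*

*Proof.* For any function $\mathcal E\ge0$ and any $c>0$,

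$$Q\{\mathcal E>cq/\bar p\}=\int q\,\mathbf 1\{q<\mathcal E\bar p/c\}\le\mathbb E_{\bar P}\mathcal E/c.\tag{9}$$

Apply this with $\mathcal E=|\sqrt{\hat\pi}-\psi|^2$ and $c=\zeta^2/\Lambda$. Off the exceptional set, $|\sqrt{\hat\pi_k/\pi_k}-1|\le\zeta$ for the stated $k$. ∎

**Lemma C.3.** *In the Gaussian model, let $R\ge0$ and $\delta\in(0,1)$. With $Q_m$-probability at least $1-\delta$, every $k\in A(R)$ satisfies $w_kp_k\ge q/\Lambda$, where $\log\Lambda=\frac12\big(R+C(s)\sqrt{\log(K/\delta)}\big)^2$.*

*Proof.* We have

$$\log(p_k/q)\ge-2s|z_1|+\langle m_k-m,z_e-m\rangle-\tfrac12|m_k-m|^2.$$

Let $u=\sqrt{2\log((K+2)/\delta)}$. With probability at least $1-\delta$, we have $|z_1|\le s+u$ and each inner product is at least $-uR$. So it suffices that $\log\Lambda\ge\log K+2s(s+u)+uR+R^2/2$. ∎

**Lemma C.4.** *Let $\gamma$ be the standard Gaussian measure on $\mathbb R^2$. For all $\delta,H'>0$ there are finitely many probabilities $\lambda_j$ and smooth families $(T_j^\chi)_{\chi\in[0,1]}$ of $\gamma$-preserving diffeomorphisms with the following properties. Each $T_j^0$ is the identity, and all the maps are the identity outside one compact set. For every $|c|\le H'$,*

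$$\operatorname{TV}\Big(\sum_j\lambda_j\,(T_j^1)_\#\,\mathcal N((c,0),I),\ \gamma\Big)\le\delta.$$

*Proof.* Let $\mathcal G$ be the group generated by the flows of smooth, compactly supported, $\gamma$-preserving vector fields. Multiplying all flow times by $\chi$ joins each element of $\mathcal G$ to the identity in the required way. The group acts by isometries on $L^2(\gamma)$.

Every $\mathcal G$-invariant function is constant. Indeed, applying $F$ to each coordinate turns $\gamma$ into Lebesgue measure on the open unit square. There, the Hamiltonian flow of a cut-off linear function translates any given compact set in any given direction for a short time. So an invariant function has zero distributional gradient.

Choose a $\delta/2$-net $c_1,\dots,c_p$ of $[-H',H']$. Let $g\in L^2(\gamma)^p$ list the densities of $\mathcal N((c_i,0),I)$ with respect to $\gamma$. We use the argument of the mean ergodic theorem. The closed convex hull of the orbit of $g$ has a unique element of least norm, which must be fixed by $\mathcal G$. Its entries are constant and integrate to 1, so it equals $(1,\dots,1)$. Some finite convex combination of orbit points is within $\delta/2$ of it. This proves the bound with $\delta/2$ on the net. Changing $c$ by at most $\delta/2$ changes total variation by at most $\delta/2$. ∎
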